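# A Short Proof of the Compression Bound for the Set Covering Machine with Data-Dependent Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctions of thresholds on single genes are easily interpreted classifiers for microarray data. Kestler, Lindner and Müller bounded the generalization error of such a conjunction, learned by the set covering machine, in terms of its compression set, its number of genes and its training errors. We give a short proof of their bound with the same constants. We strengthen the inequality by one factor, after which it only says that the observed number of training errors was not an improbable outcome. No enumeration of error sets and no tail estimate is then needed. Like the original proof, ours uses that the classifier accepts its own compression set. We show that suitable tie breaking in the algorithm ensures this, and that the bound can fail otherwise.

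## 1 Background

A gene expression study typically has many attributes and few examples. This favors classifiers that inspect few genes and whose error can be bounded from the training set alone. Haussler [1] showed how to learn short Boolean conjunctions by greedy covering, and the set covering machine (SCM) of Marchand and Shawe-Taylor [2] extends his method to features built from the data. Kestler, Lindner and Müller [3] took as features thresholds on single coordinates, called rays. Their main result [3, Theorem 2] is a sample compression bound for the resulting classifier.

Their proof follows Littlestone and Warmuth [4] and Floyd and Warmuth [5]. It splits the failure event according to the compression set, the set of coordinates and the set of misclassified examples. It then estimates the probability of each piece at a prescribed error level. Marchand and Sokolova [6] give a bound of this form for arbitrary reconstruction functions, which Shah et al. [7] apply to decision stumps.

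A second approach inverts the binomial tail, as in Langford [8] and Laviolette et al. [9]. The result is numerically sharper but implicit, and a further tail estimate is needed to reach the formula of [3]. Bazinet et al. [10] use exponential moments instead. Paccagnan and Tirlea [11] recently shortened the proof of a different bound, which concerns the probability that a stable compression changes.

In this paper we work with the exact probability of the observed number of errors. This quantity is not new: its reciprocal is averaged in the PAC-Bayesian arguments of Langford [8] and of Laviolette and Marchand [12]. Our observation is that the bound of [3] can be read off from it directly. Conditioning on the compression set is due to [4], and the reconstruction by coordinatewise minima and the confidence weights are those of [3]. No result of these papers is assumed.

## 2 The Set Covering Machine with Data-Dependent Rays

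Let $S=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$ be a sample from $X\times\{0,1\}$, where $X=\mathbb R^n$. For a positive example $\mathbf x_i$ and a coordinate $j$, the *ray* $h^i_j$ accepts $\mathbf x$, that is, takes the value 1, exactly when $(\mathbf x)_j\ge(\mathbf x_i)_j$. We call $\mathbf x_i$ its *anchor*. For a conjunction $h=\bigwedge_{h^i_j\in R}h^i_j$ put

$$I=\{i\mid h^i_j\in R\},\qquad J=\{j\mid h^i_j\in R\}.$$

The anchors form the *compression set* $S_I$. The setting of [3, Section 2.2] is that $h$ accepts all of its anchors:

$$h(\mathbf x_i)=1\qquad\text{for all } i\in I. \tag{1}$$

This is the only property of the algorithm that enters the proof, both there and here. We return to it in Section 2.2.

### 2.1 Sample Compression

For a distribution $D$ on $X\times\{0,1\}$ let $\mathrm{err}_D(h)=\Pr_{(\mathbf x,y)\sim D}(h(\mathbf x)\ne y)$. For $0<\delta<1$ let

$$B(d,r,k)=\binom md\binom nr\binom{m-d}k,\qquad 
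\delta(d,r,k)=\delta\left(\frac{\pi^2}{6}\right)^{-3}\bigl((d+1)(r+1)(k+1)\bigr)^{-2}.$$

Since $\sum_{i\ge1}i^{-2}=\pi^2/6$, the numbers $\delta(d,r,k)$ with $d,r,k\ge0$ add up to $\delta$. We use the conventions $0^0=1$ and $\min\emptyset=+\infty$.

**Theorem 1.** *Let $S$ consist of $m$ independent draws from $D$. With probability at least $1-\delta$, the following holds for every conjunction $h$ of data-dependent rays satisfying (1). If $|I|=d$, $|J|=r$ and $h$ makes $k$ errors on $S$, then $\rho=\mathrm{err}_D(h)$ satisfies*

$$\rho^k(1-\rho)^{m-d-k}\ \ge\ \frac{\delta(d,r,k)}{B(d,r,k)}. \tag{2}$$

*In particular,*

$$\mathrm{err}_D(h)\ \le\ \varepsilon(d,r,k)=1-\exp\left(-\frac1{m-d-k}\ln\frac{B(d,r,k)}{\delta(d,r,k)}\right), \tag{3}$$

*where $\varepsilon(d,r,k)$ is read as 1 if $d+k=m$.*

*Proof.* By (1), all errors of $h$ lie outside $I$, and each threshold is the least value of its coordinate among the anchors. Thus $h$ equals

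$$h_{I,J}(\mathbf x)=\bigwedge_{j\in J}\Bigl[(\mathbf x)_j\ge\min_{i\in I}(\mathbf x_i)_j\Bigr].$$

Now fix any index sets $I,J$, of sizes $d,r$, and any $0\le k\le m-d$. Given $S_I$, the hypothesis $h_{I,J}$ and its error $\rho$ are determined, and it makes exactly $k$ errors outside $I$ with probability

$$\beta=\binom{m-d}{k}\rho^k(1-\rho)^{m-d-k}.$$

Inequality (2) says precisely that $\beta\ge\alpha$, where $\alpha=\delta(d,r,k)\big/\bigl(\binom md\binom nr\bigr)$. A violation with these $I,J,k$ therefore requires both that $\beta<\alpha$ and that an event of conditional probability $\beta$ occurs. This has probability at most $\alpha$. The sum of $\alpha$ over all $I,J,k$ is at most $\sum_{d,r,k}\delta(d,r,k)=\delta$, which proves (2). Dropping the factor $\rho^k\le1$ and taking the $(m-d-k)$-th root gives (3). □

Inequality (3) is Theorem 2 of [3]. For $n=20$, $m=100$, $d=r=2$, $k=1$ and $\delta=0.01$ it gives about 0.27, whereas (2) gives about 0.26. For $k=10$ the two values are about 0.49 and 0.44.

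### 2.2 Tie Breaking

The SCM starts from the empty conjunction and repeatedly adds an eligible ray of largest *usefulness*. This is the number of newly rejected negative examples minus $p$ times the number of newly rejected positive examples. It stops when it has $s$ rays, or when the best ray rejects no new negative example.

For $p=\infty$ only rays accepting every positive example are chosen, so (1) holds however ties are broken.

For $p<\infty$, the algorithm of [3] treats a ray as eligible only if it accepts all earlier anchors, and (1) is stated there as a consequence. One also needs the earlier rays to accept the new anchor. This can be arranged through the tie breaking, which [3] leaves open.

Indeed, suppose that the current conjunction $h$ satisfies (1) but rejects the anchor of an eligible ray $h^i_j$. Then $h$ is nonempty, and its anchors are accepted by both $h$ and $h^i_j$. Among the positive examples accepted by both, choose $\mathbf x_{i'}$ with least $j$-th coordinate. The ray $h^{i'}_j$ rejects everything that $h^i_j$ rejects, and the two rays agree on the positive examples accepted by $h$. Hence $h^{i'}_j$ is eligible and at least as useful.

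So some eligible ray of largest usefulness has an anchor accepted by $h$, and adding it preserves (1). With ties broken in this way, Theorem 1 applies to the SCM for all $p$ and $s$. The next statement shows that no proof can cover arbitrary tie breaking.

**Proposition 1.** *Let $p=1$ and $s=n$, and break ties in favor of the smallest anchor index. For every sufficiently large even $n$ and $m=n^3$, there are $D$ and $\delta$ such that the output of the SCM violates (3) with probability at least $2\delta$.*

*Proof.* Let $\mathbf u=(2,\dots,2)$ and $\mathbf v=(1,\dots,1)$ be positive, each with probability $1/4$. Obtain $\mathbf a_j$ and $\mathbf b_j$ from $\mathbf u$ by changing coordinate $j$ to 0 and to 1, respectively. Let these $2n$ points be negative, each with probability $1/(4n)$.

For a set $W$ of $n/2$ coordinates, let $c_W$ be the conjunction with threshold 1 on $W$ and threshold 2 elsewhere. It errs exactly on $\mathbf v$ and on the $\mathbf b_j$ with $j\in W$, so $\mathrm{err}_D(c_W)=3/8$. Put $\mu=2(m-2)/(5n)$, and let $E_W$ be the event that

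1. $\mathbf x_1=\mathbf v$, $\mathbf x_2=\mathbf u$, and $c_W$ is correct on the other $m-2$ examples;
2. each of the $3n/2$ negative points rejected by $c_W$ occurs between $0.9\mu$ and $1.1\mu$ times.

Given the first condition, each count in the second is binomial with mean $\mu$. By Chebyshev's inequality the second condition then fails with probability at most $150n/\mu$, which is below $1/2$ for large $n$. Hence $\Pr(E_W)\ge(5/8)^{m-2}/32$.

On $E_W$, a ray with threshold 2 on an unused coordinate outside $W$ has usefulness at least $1.8\mu-1$, while every other ray has usefulness at most $1.1\mu$. These $n/2$ coordinates are therefore chosen first, with anchor $\mathbf x_2$. After that $\mathbf v$ is already rejected, so thresholds 1 and 2 tie on each coordinate in $W$. The ray with anchor $\mathbf x_1$ is eligible and wins the tie. The output is $c_W$, with $d=2$, $r=n$ and $k=1$.

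In particular, the events $E_W$ are disjoint. Their union has probability at least $2\delta$ for

$$\delta=\frac1{64}\binom n{n/2}\left(\frac58\right)^{m-2}.$$

The ratio $\delta(2,n,1)/B(2,n,1)$ equals $\delta$ divided by a polynomial in $n$, so it exceeds $(5/8)^{m-3}$ for large $n$. This means that $\varepsilon(2,n,1)<3/8$. □

## 3 Discussion and Conclusion

The bound of [3] is what remains of (2) when the factor $\rho^k$ is discarded, and keeping this factor is what simplifies the proof. The argument of [3] sums over sets of misclassified examples, reorders the draws for each such set, and estimates a probability of consistency at the level $\varepsilon$. The route through [8,9] needs the binomial tail, its inversion and an estimate of the result. Here these steps are replaced by the formula for one binomial probability, and $\varepsilon$ appears only in the final rearrangement.

The earlier proofs were already short, and ours shares with them the conditioning on $S_I$ and the summation of weights. The gain is fewer steps and a stronger conclusion than (3), since for $k>0$ inequality (2) also bounds the error from below. As an upper bound it does not improve on binomial tail inversion.

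For finite penalties, Proposition 1 shows that condition (1) cannot simply be omitted. An implementation that reports the bound should break ties in favor of anchors that the current conjunction still accepts.
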